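# Exact limits on the inertia of a self-adaptive extragradient method for equilibrium problems with a potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much inertia the self-adaptive extragradient method of Hai, Thong and Vuong can carry on strongly pseudomonotone, Lipschitz-type equilibrium problems that come from minimization. Let $\rho\in[0,1)$ be the inertial parameter and $\mu\in(0,1)$ the constant in the stepsize rule. If the bifunction has a potential, the method converges $R$-linearly when $\mu(1+2\rho+2\rho^2)<1$, and it can cycle when $\mu(1+2\rho+2\rho^2)>1$. If only an ordinal potential is available, the threshold drops to an explicit value $\rho_{\rm ord}(\mu)<1/3$, which is what one obtains with no potential at all. For every larger $\rho$ we construct a smooth increasing transform of a strongly convex function on whose gradient the method cycles. The dimension of such examples must tend to infinity as $\rho\downarrow\rho_{\rm ord}(\mu)$: in each fixed dimension, an ordinal potential gives $R$-linear convergence on a strictly larger range.

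**Keywords** Equilibrium problem · Inertial extragradient method · Potential · Periodic orbit · Self-contracted curve

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 90C26

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and a bifunction $f:H\times H\to\mathbb R$ that vanishes on the diagonal of $C$. We study the equilibrium problem

$$\text{find }u\in C\text{ such that }f(u,y)\ge0\quad\forall y\in C.\tag{1}$$

For strongly pseudomonotone, Lipschitz-type bifunctions, Hai et al. (2024) proved the $R$-linear convergence of an inertial extragradient method with self-adaptive stepsizes. Their inertial parameter $\rho$ is constant, whereas that of Vinh and Muu (2019) depends on the iterates. Their theorem forces $\rho<1/17$. They also recommend a very large initial stepsize, and they report that $\rho=0.5$ works better on an electricity market model, although their theorem does not cover it. That model is a convex minimization problem in disguise. This leads us to ask how far the bound on $\rho$ can be raised for minimization problems when the initial stepsize is arbitrary.

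The inertial proximal method suggests that much can be gained. It admits every $\rho<1$ for convex minimization (Alvarez 2000), against $\rho<1/3$ for monotone operators (Alvarez and Attouch 2001). The smaller bound is usually attributed to rotation. For monotone inclusions solved with relative error $q\in(0,1)$, Alves and Marcavillaca (2020) obtained convergence for $\rho$ below

$$\rho_{\rm ord}:=\frac{2(1-q)}{3-q+\sqrt{9+2q-7q^2}}<\frac13.\tag{2}$$

Larger values are available after under-relaxing the iteration, as in that paper and in Izuchukwu et al. (2023). We keep the iteration unchanged. Throughout, $\mu$ is the constant in its stepsize rule and

$$q:=\sqrt{\frac{\mu}{2-\mu}},\qquad \rho_{\rm pot}:=\min\Big\{1,\frac{1-q}{2q}\Big\}.\tag{3}$$

Under the assumptions of Hai et al. (2024), we prove three results.

1. If $f$ has a potential (Definition 2.1), the method converges $R$-linearly for $\rho<\rho_{\rm pot}$. For each $\rho\in(\rho_{\rm pot},1)$ there is such a problem on which it cycles (Theorems 3.1 and 3.2).
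2. For each $\rho\in(\rho_{\rm ord},1)$, the method cycles on the gradient of some function $\psi\circ\Phi$, where $\Phi$ is smooth and strongly convex and $\psi$ is smooth and increasing (Theorem 4.1). It always converges for $\rho<\rho_{\rm ord}$. Thus the bound (2) is exact even for fields with no rotation.
3. In each fixed dimension, the threshold for problems with an ordinal potential, and in particular for gradient fields, is strictly larger than $\rho_{\rm ord}$ (Theorem 3.3). Hence the threshold for gradient fields tends to $\rho_{\rm ord}$ as the dimension grows, but never reaches it.

We do not decide the boundary values $\rho=\rho_{\rm pot}$ and, in infinite dimension, $\rho=\rho_{\rm ord}$.

Disproving convergence by interpolating a cycle is a known strategy for the heavy-ball method on convex functions (Lessard et al. 2016; Goujaud et al. 2023), where one-dimensional cycles already exclude acceleration (Fotopoulos et al. 2026). Our interpolation step is a smooth version of the construction of Afriat (1967); see also Chiappori and Rochet (1987). The third result uses the length bound for self-contracted curves of Daniilidis et al. (2015).

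Section 2 gathers the tools. Section 3 treats equilibrium problems, Sect. 4 constructs the cycles for gradient fields, and Sect. 5 returns to the market models.

## 2 Preliminaries

The bifunction $f$ is called:

(i) *$\gamma$-strongly pseudomonotone* on $C$, where $\gamma>0$, if for $x,y\in C$ the inequality $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$;

(ii) of *Lipschitz type* on $H$ if, for some $c_1,c_2>0$ and all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

**Definition 2.1** A function $\Phi:C\to\mathbb R$ is a *potential* of $f$ if $f(x,y)\le\Phi(y)-\Phi(x)$ for all $x,y\in C$. A function $h:C\to\mathbb R$ is an *ordinal potential* of $f$ if $f(x,y)\le0$ whenever $x,y\in C$ and $h(y)\le h(x)$.

Every potential is an ordinal potential. A sequence converges *$R$-linearly* if its distance to the limit is bounded by a geometric sequence with ratio less than one.

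**Lemma 2.1** (Hai et al. 2024, Lemma 3.2) *Let $g:H\to\mathbb R$ be convex and continuous, and let $z$ minimize $g+\frac12\|\cdot-t\|^2$ over $C$. Then $g(y)-g(z)\ge\langle t-z,y-z\rangle$ for all $y\in C$.*

**Lemma 2.2** *If $W_n\ge0$ and $\sum_{n\ge k}W_n\le MW_k$ for some $M>1$ and all large $k$, then $W_n\to0$ $R$-linearly.*

*Proof* The tails $T_k=\sum_{n\ge k}W_n$ satisfy $T_{k+1}\le(1-1/M)T_k$. ∎

A finite sequence $x_1,\dots,x_N$ is *self-contracted* if $\|x_j-x_k\|\le\|x_i-x_k\|$ whenever $i\le j\le k$. The following result holds for self-contracted curves without any continuity assumption, and hence for sequences.

**Lemma 2.3** (Daniilidis et al. 2015) *For each $m$ there is $\kappa_m$ such that every self-contracted sequence in $\mathbb R^m$ satisfies $\sum_i\|x_{i+1}-x_i\|\le\kappa_m\operatorname{diam}\{x_i\}$.*

**Lemma 2.4** *For each $m$ there are an integer $N\ge2$ and $\xi>0$ with the following property. Put $\theta=1/(4\sqrt N)$. No sequence $x_1,\dots,x_N$ in $\mathbb R^m$ of diameter at most $1$ satisfies both*
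$$\|x_{i+1}-x_i\|\ge\theta\quad(i<N)\qquad\text{and}\qquad\|x_j-x_k\|\le\|x_i-x_k\|+\xi\quad(i\le j\le k).$$

*Proof* Choose $N$ with $(N-1)\theta>\kappa_m$. If such sequences existed for every $\xi>0$, translation and compactness would give one with $\xi=0$. This contradicts Lemma 2.3. ∎

## 3 Convergence analysis

We recall the method of Hai et al. (2024).

**Algorithm 3.1** Take $u_0,u_1\in H$, $\lambda_1>0$, $\rho\in[0,1)$, $\mu\in(0,1)$, and $\tau_n\ge0$ with $\tau:=\sum_n\tau_n<\infty$. For $n\ge1$ compute

$$\begin{aligned}t_n&=u_n+\rho(u_n-u_{n-1}),\\ v_n&=\operatorname*{argmin}_{y\in C}\big\{\lambda_nf(t_n,y)+\tfrac12\|y-t_n\|^2\big\},\\ u_{n+1}&=\operatorname*{argmin}_{y\in C}\big\{\lambda_nf(v_n,y)+\tfrac12\|y-t_n\|^2\big\}.\end{aligned}$$

With $\Delta_n=f(t_n,u_{n+1})-f(t_n,v_n)-f(v_n,u_{n+1})$ and $\sigma_n=\|t_n-v_n\|^2+\|u_{n+1}-v_n\|^2$, set

$$\lambda_{n+1}=\begin{cases}\min\{\mu\sigma_n/(2\Delta_n),\ \lambda_n+\tau_n\}&\text{if }\Delta_n>0,\\ \lambda_n+\tau_n&\text{otherwise.}\end{cases}\tag{4}$$

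The original algorithm stops when $v_n=t_n$, since $v_n$ is then a solution. We let it continue. This test is never met in our counterexamples.

**Condition 1** Problem (1) has a solution $u$, and:

- (A1) $f$ is $\gamma$-strongly pseudomonotone on $C$;
- (A2) $f$ is of Lipschitz type on $H$;
- (A3) each $f(x,\cdot)$ is convex and lower semicontinuous on $H$.

The fourth assumption of Hai et al. (2024) follows from (A3), which makes $f(x,\cdot)$ continuous. We write

$$a_n=t_n-v_n,\qquad b_n=u_{n+1}-v_n,\qquad d_n=u_n-u_{n-1},$$
$$r_n=t_n-u_{n+1}=a_n-b_n=\rho d_n-d_{n+1}.$$

The letter $M$ denotes constants that do not depend on the iteration indices.

**Lemma 3.1** *Assume (A2) and (A3). Then $\lambda_n\to\lambda>0$. Fix $p\in(q,1)$ and put $\nu=\frac{1-p^2}{1+p^2}$. There is $n_0$ such that, for $n\ge n_0$ and $y\in C$,*

$$\|u_{n+1}-y\|^2\le\|t_n-y\|^2-\nu\sigma_n+2\lambda_nf(v_n,y),\tag{5}$$

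$$\|b_n\|\le\frac{p}{1-p}\|r_n\|,\qquad\|b_n\|^2\le\frac{p^2}{1+p^2}\sigma_n,\qquad\|r_n\|^2\le\frac{(1+p)^2}{1+p^2}\sigma_n.\tag{6}$$

*Proof* By (A2), $\lambda_{n+1}\ge\min\{\lambda_n,\mu/(2\max\{c_1,c_2\})\}$. Also $\lambda_n-\sum_{k<n}\tau_k$ is nonincreasing. Hence $\lambda_n\to\lambda>0$.

Apply Lemma 2.1 to the two subproblems, with the test points $u_{n+1}$ and $y$, and add. This gives
$$2\lambda_n\Delta_n+2\lambda_nf(v_n,y)\ge2\langle a_n,b_n\rangle+2\langle r_n,y-u_{n+1}\rangle=\sigma_n+\|u_{n+1}-y\|^2-\|t_n-y\|^2.$$
By (4), $2\lambda_n\Delta_n\le\mu(\lambda_n/\lambda_{n+1})\sigma_n$. Since $\mu=2q^2/(1+q^2)<1-\nu$, we obtain (5) for large $n$.

The choice $y=v_n$ in (5) yields $\|b_n\|\le p\|a_n\|$. This implies (6), because $s^2/(1+s^2)$ and $(1+s)^2/(1+s^2)$ increase on $[0,1]$. ∎

We begin with bifunctions that have a potential. For $\rho\in[0,1)$, the inequality $\rho<\rho_{\rm pot}$ is equivalent to $\mu(1+2\rho+2\rho^2)<1$.

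**Theorem 3.1** *Suppose that Condition 1 holds, $f$ has a potential $\Phi$, and $\rho<\rho_{\rm pot}$. Then $u_n\to u$ $R$-linearly. The conclusion remains true if (A1) is replaced by*

$$\Phi(y)-\Phi(u)\ge\gamma'\|y-u\|^2\quad\forall y\in C,\qquad\text{for some }\gamma'>0.\tag{7}$$

*Proof* First, (A1) implies (7). For $x=(u+y)/2$, convexity gives $f(x,y)\ge-f(x,u)$. Therefore
$$\Phi(y)-\Phi(u)\ge f(u,x)+f(x,y)\ge\tfrac\gamma4\|y-u\|^2.$$

Normalize $u=0$ and $\Phi(u)=0$, and put $\Phi_n=\Phi(v_n)$ and $Z_n=u_n-\rho u_{n-1}$. Choose $p\in(q,1)$ with $2\rho p<1-p$. As in the usual analysis of Nesterov's method (see Beck and Teboulle 2009), we add (5) at $y=v_{n-1}$ and at $y=0$, with weights $\rho$ and $1-\rho$. Since $\|t_n-y\|^2-\|u_{n+1}-y\|^2$ is affine in $y$, we get

$$\begin{aligned}2\lambda_n(\Phi_n-\rho\Phi_{n-1})&\le\|Z_n+\rho b_{n-1}\|^2-\|Z_{n+1}+\rho b_{n-1}\|^2-\nu\sigma_n\\&=\|Z_n\|^2-\|Z_{n+1}\|^2+2\rho\langle r_n,b_{n-1}\rangle-\nu\sigma_n.\end{aligned}$$

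By (6), $2\rho\langle r_n,b_{n-1}\rangle\le\chi(\sigma_n+\sigma_{n-1})$ with $\chi=\rho p(1+p)/(1+p^2)$. Our choice of $p$ means that $2\chi<\nu$. Thus $W_n=\|Z_{n+1}\|^2+\chi\sigma_n+2\rho\lambda_{n+1}\Phi_n$ satisfies
$$W_n+2(\lambda_n-\rho\lambda_{n+1})\Phi_n+(\nu-2\chi)\sigma_n\le W_{n-1}.$$

For large $k$, it follows that $W_{k+1}\le W_k$ and $\sum_{n>k}(\Phi_n+\sigma_n)\le MW_k$. By (7), $\|u_{n+1}\|^2\le M(\Phi_n+\sigma_n)$. Hence $W_n\le M(\Phi_n+\sigma_n+\Phi_{n-1}+\sigma_{n-1})$, and so $\sum_{n\ge k}W_n\le MW_k$. Lemma 2.2 and the bound $\|u_{n+1}\|^2\le MW_{n-1}$ complete the proof. ∎

**Theorem 3.2** *Let $\rho_{\rm pot}<\rho<1$, and let $\lambda_1$ and $\{\tau_n\}$ be arbitrary. There is a bifunction on $C=H=\mathbb R$ that satisfies Condition 1 and has a strongly convex quadratic potential, for which Algorithm 3.1 with $u_0=-1$, $u_1=1$ produces $u_n=(-1)^{n+1}$ and $\lambda_n=\lambda_1$.*

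*Proof* We take $\lambda_1=1$; in general, divide $f$ by $\lambda_1$. Put
$$T=1+2\rho,\qquad s=\frac{qT-1}{1+q},\qquad K=\frac{1+T}{s},\qquad J=KT-(T-s).$$
Then $0<s<\rho<\min\{1,T/2\}$ and $0<J<KT$. Define
$$f(x,y)=Kx(y-x)+J\min\Big\{1,\frac{(|x|-1)_+}{2\rho}\Big\}\Big(|y-x|-\frac T2\Big)_+ .$$

The last term is convex in $y$ and lies between $0$ and $\frac{J}{2T}(y-x)^2$. This gives (A2) and (A3), as well as
$$f(x,y)\le\tfrac K2y^2-\tfrac K2x^2-\tfrac12(K-J/T)(y-x)^2.$$
So $\frac K2x^2$ is a potential and (A1) holds. The solution is $0$.

Suppose that $u_{n-1}=-1$, $u_n=1$ and $\lambda_n=1$, so that $t_n=T$. On $(-\infty,T/2]$ the function $f(T,\cdot)$ is affine with slope $T-s$, whence $v_n=s$. The function $f(s,\cdot)$ is affine with slope $1+T$, whence $u_{n+1}=-1$. Moreover, $|b_n|=1+s=q|a_n|$ and $\Delta_n=b_n^2$. Thus $\mu\sigma_n/(2\Delta_n)=\frac\mu2(1+q^{-2})=1$ and $\lambda_{n+1}=1$. The symmetry $f(-x,-y)=f(x,y)$ completes the induction. ∎

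We now drop the potential. For $p\in(q,1)$ put
$$\eta=\frac{1-p}{1+p},\qquad\delta=\rho(1+\rho)-\eta(1-\rho)^2,$$
$$E_n(y)=\|u_n-y\|^2-\rho\|u_{n-1}-y\|^2+\eta(1-\rho)\|d_n\|^2 .$$
The number $\delta$ increases with $\rho$ and with $p$. At $p=q$ it equals $\big(2q\rho^2+(3-q)\rho-(1-q)\big)/(1+q)$, whose positive root is $\rho_{\rm ord}$. Completing the square gives

$$E_n(y)=(1-\rho)\Big\|u_n+\frac{\rho}{1-\rho}d_n-y\Big\|^2+\frac{\rho^2-\delta}{1-\rho}\|d_n\|^2.\tag{8}$$

**Lemma 3.2** *Under Condition 1, for $n\ge n_0$ and $y\in C$,*

$$E_{n+1}(y)\le E_n(y)+\delta\|d_n\|^2-\eta\rho\|d_{n+1}-d_n\|^2+2\lambda_nf(v_n,y).\tag{9}$$

*If $\delta<\rho^2$ and, for all large $k$,*

$$\sum_{n\ge k}\big(\|d_n\|^2+\|v_n-u\|^2\big)\le ME_k(u),\tag{10}$$

*then $u_n\to u$ $R$-linearly.*

*Proof* By (6), $\nu\sigma_n\ge\eta\|r_n\|^2$. To obtain (9), substitute into (5) the identities
$$\begin{aligned}\|t_n-y\|^2&=(1+\rho)\|u_n-y\|^2-\rho\|u_{n-1}-y\|^2+\rho(1+\rho)\|d_n\|^2,\\ \|r_n\|^2&=(1-\rho)\|d_{n+1}\|^2-\rho(1-\rho)\|d_n\|^2+\rho\|d_{n+1}-d_n\|^2.\end{aligned}$$

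If $\delta<\rho^2$, then (8) shows that $E_n(u)$ is comparable to $\|u_n-u\|^2+\|d_n\|^2$. By (6), $\|u_n-u\|\le\|v_n-u\|+M(\|d_n\|+\|d_{n+1}\|)$. So (10) allows us to apply Lemma 2.2 to $E_n(u)$. ∎

The next statement carries the computation of Alves and Marcavillaca (2020) over to the present setting. It serves as the benchmark for what follows.

**Proposition 3.1** *Under Condition 1, if $\rho<\rho_{\rm ord}$, then $u_n\to u$ $R$-linearly.*

*Proof* Choose $p>q$ with $\delta<0$. Since $f(v_n,u)\le-\gamma\|v_n-u\|^2$, summing (9) at $y=u$ gives (10). ∎

With an ordinal potential, (9) can also be used at the best of the points $v_n$ in any time window. This makes the iterates nearly self-contracted, which is a real restriction in finite dimension.

**Theorem 3.3** *For every $m\ge1$ and $\mu\in(0,1)$ there is $\bar\rho=\bar\rho(m,\mu)>\rho_{\rm ord}$ with the following property. If $H=\mathbb R^m$, Condition 1 holds, $f$ has an ordinal potential, and $\rho<\bar\rho$, then $u_n\to u$ $R$-linearly.*

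*Proof* Let $h$ be the ordinal potential. By Proposition 3.1 we may assume $\rho_{\rm ord}\le\rho\le1/2$. We take $q<p\le(1+q)/2$, so that $\delta>0$ and $\eta\rho\ge(1-q)\rho_{\rm ord}/4$.

Let $N,\theta,\xi$ be as in Lemma 2.4. Fix an integer $K$ such that
$$\epsilon:=2/K\le\min\{\theta,(1-q)\xi/27\}.$$
If $\delta\le\rho_{\rm ord}^2/2$, then (8) provides $c=c(\mu)$ such that $\|u_n-u\|^2$ and $\|u_{n-1}-u\|^2$ are both at most $cE_n(u)$. We require

$$\delta\le\rho_{\rm ord}^2/2,\qquad\delta K\le\epsilon^2,\qquad4K^4\delta\le\eta\rho,\qquad16cK\delta\le1.\tag{11}$$

These conditions hold when $\rho$ is close to $\rho_{\rm ord}$ and $p$ is close to $q$, with a closeness that depends only on $m$ and $\mu$. This defines $\bar\rho$.

For $n_0\le i\le j$ put
$$R(i,j)=\operatorname{diam}\{u_i,\dots,u_j\},\qquad A(i,j)=\sum_{i<n\le j}\|d_n\|^2,\qquad B(i,j)=\sum_{i<n<j}\|d_{n+1}-d_n\|^2.$$
When an interval is split, $A$ is additive and $B$ is superadditive. We claim that

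$$A(i,j)\le KR(i,j)^2+2K^4B(i,j).\tag{12}$$

We use induction on $j-i$ and write $R=R(i,j)$. The claim is clear if $j-i\le K$ or $R=0$. Otherwise there are two cases.

*Case 1: $\|d_l\|>\epsilon R$ for some $l\in(i,j]$.* Choose $[i',i'+K]\subset[i,j]$ with $i'<l\le i'+K$. The mean of $d_{i'+1},\dots,d_{i'+K}$ has norm at most $R/K$. Hence one of these vectors is at distance at least $R/K$ from $d_l$. By the Cauchy–Schwarz inequality, $B(i',i'+K)\ge R^2/K^3$. Also $A(i',i'+K)\le KR^2$. The induction hypothesis on $[i,i']$ and $[i'+K,j]$ now gives
$$A(i,j)\le3KR^2+2K^4\big(B(i,j)-R^2/K^3\big),$$
which is (12).

*Case 2: $\|d_n\|\le\epsilon R$ for all $n\in(i,j]$.* Let $i<k<s\le j$. Choose $n_*$ minimizing $h(v_n)$ over $k\le n<s$, and put $y=v_{n_*}$. Then $f(v_n,y)\le0$ for $k\le n<s$.

For $k\le k'\le l'\le s$, sum (9) and use the induction hypothesis on $[k'-1,l'-1]$. By (11),
$$E_{l'}(y)-E_{k'}(y)\le\delta A(k'-1,l'-1)-\eta\rho B(k'-1,l')\le\delta KR^2\le\epsilon^2R^2.$$
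By (8), $\sqrt{E_n(y)/(1-\rho)}$ differs from $\|u_n-y\|$ by at most $2\|d_n\|$. Hence

$$\|u_{l'}-y\|\le\|u_{k'}-y\|+6\epsilon R.\tag{13}$$

By (6), $\|u_{n_*+1}-y\|=\|b_{n_*}\|\le4\epsilon R/(1-q)$. So (13) with $(k',l')=(n_*+1,s)$ gives $\|u_s-y\|\le(6+\frac4{1-q})\epsilon R$. Using (13) again, for $k\le l\le s$ we find
$$\|u_l-u_s\|\le\|u_k-u_s\|+\Big(18+\frac8{1-q}\Big)\epsilon R.$$
Allowing $k=i$ costs a further $\epsilon R$. Therefore

$$\|u_l-u_s\|\le\|u_k-u_s\|+\xi R\qquad(i\le k\le l\le s\le j).\tag{14}$$

Starting from $i$, repeatedly mark the first index in $[i,j]$ at which the iterate is at distance at least $\theta R$ from the previously marked one. By (14) and Lemma 2.4, fewer than $N$ indices are marked, counting $i$. Together with $j$, they split $[i,j]$ into fewer than $N$ intervals. On each of these, the iterates have diameter at most $2(\theta+\epsilon)R\le R/\sqrt N$. In particular, the intervals are proper, and their squared diameters sum to at most $R^2$. Adding (12) over them completes the induction.

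Finally, write $E_n=E_n(u)$ and let $l>k>n_0$. By (11) and (12),
$$2\delta A(k-1,l-1)\le2\delta KR(k-1,l-1)^2+\eta\rho B(k-1,l).$$
Moreover, $R(k-1,l-1)^2\le4c\max_{k\le n<l}E_n$. Summing (9) at $y=u$ therefore yields
$$E_l+\sum_{n=k}^{l-1}\big(\delta\|d_n\|^2+2\gamma\lambda_n\|v_n-u\|^2\big)\le E_k+\frac12\max_{k\le n<l}E_n.$$
By induction on $l$, we have $E_l\le2E_k$. Then (10) follows, and Lemma 3.2 applies. ∎

## 4 Application to variational inequalities

Let $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is Lipschitz continuous on $H$ and strongly pseudomonotone on $C$. Then (A1)–(A3) hold.

If $F=\nabla h$, then $h$ is an ordinal potential. Indeed, if $\langle F(x),y-x\rangle>0$, then (A1) makes $h$ strictly increasing along the segment from $x$ to $y$.

For $C=H$, Algorithm 3.1 becomes

$$v_n=t_n-\lambda_nF(t_n),\qquad u_{n+1}=t_n-\lambda_nF(v_n),\qquad\Delta_n=\langle F(t_n)-F(v_n),b_n\rangle.\tag{15}$$

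(Algorithm 4.1 of Hai et al. (2024) is printed with the opposite sign of $\Delta_n$. We use the sign that follows from their Algorithm 3.1.)

Our plan is to write down an orbit first and to find $h$ afterwards. With an arbitrary sequence $\{u_n\}$ we associate

$$t_n=(1+\rho)u_n-\rho u_{n-1},\qquad r_n=t_n-u_{n+1},\qquad v_n=\frac{qt_n+u_{n+1}}{1+q},\tag{16}$$

and we call $(t_n,v_n,r_n)$ its $n$-th *step*. Suppose that $r_n\ne0$ and

$$F(t_n)=\frac{r_n}{1+q},\qquad F(v_n)=r_n\tag{17}$$

for all $n\ge1$. Then (15) holds with $\lambda_n=1$, and $b_n=-qa_n$, $\Delta_n=\|b_n\|^2$. As in Theorem 3.2, rule (4) returns $\lambda_{n+1}=1$, whatever $\tau_n$ is. So $\{u_n\}$ is an orbit of the algorithm.

Call a finite list of steps *ordered* if each of its steps $(t,v,r)$ has $r\neq0$ and satisfies

$$\langle r,v-t'\rangle>0,\qquad\langle r,v-v'\rangle>0\qquad\text{for every later step }(t',v',r').\tag{18}$$

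Since $\langle r,t-v\rangle>0$, the points of an ordered list, with each $t$ placed just before its $v$, and the vectors (17) satisfy the hypothesis of the next lemma.

**Lemma 4.1** *Let $x_i,g_i\in\mathbb R^m$, $1\le i\le I$, satisfy $\langle g_i,x_i-x_j\rangle>0$ for $i<j$. There are $\varepsilon\in(0,1)$, a strongly convex $\Phi\in C^\infty(\mathbb R^m)$, and $\psi\in C^\infty(\mathbb R)$ with $\inf\psi'>0$, such that $h=\psi\circ\Phi$ satisfies*
$$\nabla h(x)=g_i+\varepsilon(x-x_i)\quad\text{near each }x_i.$$
*Moreover, $\nabla h$ is Lipschitz continuous and strongly pseudomonotone on $\mathbb R^m$.*

*Proof* Put $\ell_i(x)=\langle g_i,x-x_i\rangle+\frac\varepsilon2\|x-x_i\|^2$, with $\varepsilon$ so small that $\ell_i(x_j)<0$ for $i<j$. We define $\Phi_i=k_i+\alpha_i\ell_i$ by downward induction, starting with $k_I=0$ and $\alpha_I=1$. First choose $k_i$ larger than $k_j$ and $\Phi_j(x_i)$ for all $j>i$. Then choose $\alpha_i>\alpha_{i+1}$ so large that $\Phi_i(x_j)<k_j$ for all $j>i$.

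The function $\max_j\Phi_j$ is $\varepsilon$-strongly convex. It equals $\Phi_i$ near $x_i$ and $\Phi_1$ outside a ball. Let $\Phi$ be its convolution with an even mollifier of small support. Near each $x_i$, and outside a ball, the convolution only adds a small constant. In particular, the values $\Phi(x_i)$ remain distinct.

Choose a smooth $\psi'>0$ that equals $1/\alpha_i$ near $\Phi(x_i)$ and is constant near $\pm\infty$. Then $\nabla h=\psi'(\Phi)\nabla\Phi$ has the required form near $x_i$. It is smooth, and affine outside a ball, hence Lipschitz continuous. Finally, $\langle\nabla h(x),y-x\rangle\ge0$ implies $\langle\nabla\Phi(y),y-x\rangle\ge\varepsilon\|y-x\|^2$. This gives strong pseudomonotonicity with $\gamma=\varepsilon\inf\psi'$. ∎

It remains to find a periodic sequence whose steps can be ordered. We first construct a sequence that spirals outwards while satisfying (18). In the next two lemmas, hats denote the quantities (16) of the sequence $\{x_n\}$.

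**Lemma 4.2** *Let $\rho_{\rm ord}<\rho<1$. There are $\omega>1$, $c>0$, an integer $D$, and a sequence $\{x_n\}_{n\in\mathbb Z}$ in $L^2(\mathbb R)$ such that $\|x_n\|=\omega^n\|x_0\|$, $\langle\hat r_n,x_k\rangle=0$ for $k>n+D$, and*

$$\langle\hat r_n,\hat v_n-y\rangle\ge c\,\omega^{2n}\qquad\text{for all }y\in\{0\}\cup\{x_k,\hat t_k,\hat v_k:k>n\}.\tag{19}$$

*Proof* Let $\varphi\in C_c^\infty(\mathbb R)$ be even and nonincreasing on $[0,\infty)$, with $\|\varphi'\|_{L^2}=1$. Its autocorrelation $\Gamma(s)=\int\varphi(x)\varphi(x-s)\,dx$ is even, smooth and compactly supported, and $\Gamma''(0)=-1$. Also $\Gamma'\le0$ on $[0,\infty)$, because $\varphi$ is a mixture of indicator functions of centered intervals.

First take $x_n=\varphi(\cdot-n\zeta)$ with $\zeta>0$ small, and put $\kappa=\frac{1+\rho}{2(1-\rho)}$. By Taylor's formula, uniformly in $k$,
$$\begin{aligned}\langle\hat r_0,x_k\rangle&=(1+\rho)\Gamma(k\zeta)-\rho\Gamma((k+1)\zeta)-\Gamma((k-1)\zeta)\\&=(1-\rho)\zeta\,\Gamma'((k-\kappa)\zeta)+O(\zeta^3).\end{aligned}$$

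Each of $y=x_k,\hat t_k,\hat v_k$ is an affine combination of $x_{k-1},x_k,x_{k+1}$ with fixed coefficients. Its mean index $\iota(y)$ is $k$, $k+\rho$ or $k+\beta$ respectively, where $\beta=\frac{1+q\rho}{1+q}<1$. Hence, again uniformly,
$$\langle\hat r_0,y\rangle=(1-\rho)\zeta\,\Gamma'((\iota(y)-\kappa)\zeta)+O(\zeta^3).$$
For $k\ge1$ we have $\iota(y)\ge1$. The properties of $\Gamma$ then give
$$\langle\hat r_0,\hat v_0\rangle=(1-\rho)(\kappa-\beta)\zeta^2+O(\zeta^3),\qquad\langle\hat r_0,y\rangle\le(1-\rho)(\kappa-1)_+\zeta^2+O(\zeta^3).$$

The inequality $\kappa>\beta$ is equivalent to $2q\rho^2+(3-q)\rho>1-q$, that is, to $\rho>\rho_{\rm ord}$. Thus $\kappa-\beta>(\kappa-1)_+$. Fixing a small $\zeta$, we obtain $\langle\hat r_0,\hat v_0-y\rangle>0$ for all the required $y$.

For large $k$ the supports of $\hat r_0$ and $y$ are disjoint, so only finitely many distinct inequalities occur. They persist when $x_n$ is replaced by $\omega^nx_n$ with $\omega>1$ close to $1$. Translation and scaling give (19) for every $n$. ∎

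The growth of the spiral leaves enough slack to close it up with one extra coordinate.

**Lemma 4.3** *Let $\rho_{\rm ord}<\rho<1$. In some Euclidean space there is a periodic sequence whose steps over one period form an ordered list.*

*Proof* Let $N$ be a large integer, and multiply the sequence of Lemma 4.2 by $\omega^{-N}$. The lower bound in (19) becomes $c\,\omega^{2(n-N)}$. Let $e$ be a unit vector orthogonal to $L^2(\mathbb R)$, let $\vartheta\in(0,1)$, and put $\Lambda=(1+q)/q$. Define a sequence of period $N+2$ by

$$\begin{aligned}u_{-1}&=\rho x_N,\\ u_n&=x_n+\rho^{n+2}x_N+\vartheta(1-\rho^n)e\qquad(0\le n\le N-1),\\ u_N&=x_N+\vartheta\Lambda e.\end{aligned}$$

We show that the steps $-1,0,\dots,N$ are ordered. All their vectors are bounded, and the constants in $O(\cdot)$ below do not depend on $N$ or $\vartheta$. The $e$-coordinates, divided by $\vartheta$, are as follows.

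| $n$ | $t_n$ | $v_n$ | $r_n$ |
|---|---|---|---|
| $-1$ | $-\rho\Lambda$ | $-\rho$ | $-\rho\Lambda$ |
| $0$ | $0$ | $(1-\rho)/(1+q)$ | $-(1-\rho)$ |
| $1,\dots,N-2$ | $1-\rho^{n+1}$ | $1-\rho^{n+1}$ | $0$ |
| $N-1$ | $1-\rho^N$ | $\ge1-\rho^N$ | $1-\rho^N-\Lambda$ |
| $N$ | $\ge\Lambda$ | $\ge1$ | $\ge\Lambda$ |

For $1\le k\le N$, the $L^2$-components of $t_k$ and $v_k$ differ from $\hat t_k$ and $\hat v_k$ by $O(\rho^k)x_N$, with one exception. For $v_N$, the vector $\hat v_N$ must be replaced by $(q\hat t_N+\rho x_N)/(1+q)$. This is a convex combination of $\hat t_N$, $x_N$ and $0$, so (19) applies to it for every $n<N$.

Let $y$ be the point $t$ or $v$ of a step later than $n$.

*Steps $n=-1,0$.* By the table, the $e$-coordinate contributes at least $c'\vartheta^2$ to $\langle r_n,v_n-y\rangle$, where $c'>0$ depends only on $\rho$ and $q$. The $L^2$-components of $r_{-1}$ and $r_0$ are $-x_0$ and $(1+\rho)x_0-x_1$. Hence
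$$\langle r_n,v_n-y\rangle\ge c'\vartheta^2-O(\omega^{-N}).$$

*Steps $1\le n\le N-2$.* Here $r_n=\hat r_n$, so
$$\langle r_n,v_n-y\rangle\ge c\,\omega^{2(n-N)}-O(\rho^n)\,|\langle\hat r_n,x_N\rangle|.$$
The last term vanishes if $n<N-D$. Otherwise the right side is at least $c\,\omega^{-2D}-O(\rho^{N-D})$.

*Step $n=N-1$.* Here $r_n=\hat r_n+\rho^{N+2}x_N+O(\vartheta)e$, so
$$\langle r_n,v_n-y\rangle\ge c\,\omega^{-2}-O(\rho^N)-O(\vartheta^2).$$

Choose $\vartheta$ small and then $N$ large. All these quantities are then positive. The last step has no successor in the list, and $r_N\ne0$ by the table. The sequence spans a finite-dimensional space, so the proof is complete. ∎

**Theorem 4.1** *Let $\mu\in(0,1)$ and $\rho_{\rm ord}<\rho<1$. There is $m_0$ such that the following holds for every $m\ge m_0$ and every $\lambda_1>0$. There are a strongly convex $\Phi\in C^\infty(\mathbb R^m)$, a function $\psi\in C^\infty(\mathbb R)$ with $\inf\psi'>0$, and a starting pair $u_0=u_1$ such that:*

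*(i) $F=\nabla(\psi\circ\Phi)$ is Lipschitz continuous and strongly pseudomonotone on $C=\mathbb R^m$;*

*(ii) for every choice of $\{\tau_n\}$, Algorithm 3.1 keeps $\lambda_n=\lambda_1$, and $\{u_n\}_{n\ge2}$ is periodic and nonconstant.*

*Proof* Let $U_0,U_1,\dots$ be the periodic sequence of Lemma 4.3, and let $e'$ be a unit vector orthogonal to its span. For $L>0$ define
$$u_0=u_1=-Le',\qquad u_{n+2}=U_n\quad(n\ge0).$$
From $n=3$ onwards, the steps are those of the cycle. Up to vectors that are orthogonal to $e'$ and independent of $L$, the first two steps are
$$(t_1,v_1,r_1)=-L\Big(e',\frac{q}{1+q}e',e'\Big),\qquad(t_2,v_2,r_2)=\rho L\Big(e',\frac{q}{1+q}e',e'\Big).$$
Place them, in this order, at the head of the ordered list. Each new inner product in (18) is at least a positive multiple of $L^2$ minus a constant. So the enlarged list is ordered when $L$ is large.

The list lies in some $\mathbb R^{m_0}\subset\mathbb R^m$. Lemma 4.1 supplies a gradient field satisfying (i) and (17). Hence $\{u_n\}$ is an orbit with $\lambda_n=1$. Its periodic part is nonconstant because $r_n\ne0$. For general $\lambda_1$, divide $\psi$ by $\lambda_1$. ∎

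Theorems 3.3 and 4.1 combine into the following statement.

**Corollary 4.1** *Fix $\mu\in(0,1)$. Let $\rho_m$ be the supremum of those $\bar\rho\le1$ such that, for all $\rho<\bar\rho$, every run of Algorithm 3.1 converges on every solvable variational inequality in $\mathbb R^m$ with a Lipschitz continuous, strongly pseudomonotone gradient field. Then*
$$\rho_m>\rho_{\rm ord}\ \text{ for every }m,\qquad\lim_{m\to\infty}\rho_m=\rho_{\rm ord}.$$

**Remark 4.1** When $\tau_n\equiv0$, the cycle can be made attracting. Carry out the construction with a number $q'<q$ so close to $q$ that $\rho$ still exceeds the value (2) computed for $q'$. Along the orbit, the first entry of the minimum in (4) is then strictly larger than $\lambda_1$, so nearby orbits keep the same stepsize. By Lemma 4.1, small deviations from the orbit obey
$$w_{n+1}=(1-\varepsilon+\varepsilon^2)\big((1+\rho)w_n-\rho w_{n-1}\big).$$
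Both characteristic roots lie in the open unit disc. Hence an open set of starting pairs is attracted to the cycle.

**Remark 4.2** The failure in Theorem 4.1 needs a stepsize that is not too small, and rule (4) does not detect it. To see this, let $F=\nabla h$ be $L$-Lipschitz and strongly pseudomonotone on $C=H$, with $F(u)=0$. Suppose that $6(\lambda_1+\tau)L\le1-\rho$. Then $\|b_n\|\le\|a_n\|/6$, so $\|v_n-u_n\|\le\frac65\|d_{n+1}\|+\frac15\|d_n\|$. The descent lemma gives
$$\lambda_n\big(h(u_{n+1})-h(u_n)\big)\le(\rho+0.2\lambda_nL)\|d_n\|\|d_{n+1}\|-(1-1.7\lambda_nL)\|d_{n+1}\|^2 .$$
Since $\lambda_n\to\lambda>0$ and $h\ge h(u)$, it follows that $\sum\|d_n\|^2<\infty$. Thus $\gamma\|v_n-u\|\le\|F(v_n)\|\to0$ and $u_n\to u$. So every $\rho<1$ is admissible for gradient fields with such stepsizes, but not with an arbitrary $\lambda_1$.

## 5 Illustrations

The table compares the two thresholds with $(1-\mu)/(17-\mu)$, which is an upper bound for the values of $\rho$ allowed by Theorem 3.1 of Hai et al. (2024). The entries are rounded values of these formulas; no experiments are involved.

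| $\mu$ | $(1-\mu)/(17-\mu)$ | $\rho_{\rm ord}$ | $\rho_{\rm pot}$ |
|---|---|---|---|
| 0.1 | 0.053 | 0.266 | 1 |
| 0.2 | 0.048 | 0.236 | 1 |
| 0.4 | 0.036 | 0.186 | 0.5 |
| 0.9 | 0.006 | 0.044 | 0.053 |

In particular, every $\rho<1$ is admissible on all problems that satisfy Condition 1 and have a potential if and only if $\mu\le1/5$.

**Example 1** Consider the Cournot–Nash bifunction
$$f(x,y)=\langle Px+Qy+w,y-x\rangle+c(y)-c(x)$$
on $\mathbb R^m$, where $Q$ and $P-Q$ are symmetric positive semidefinite and $c:\mathbb R^m\to\mathbb R$ is convex. With $\Phi(x)=\frac12\langle(P+Q)x,x\rangle+\langle w,x\rangle+c(x)$, we have
$$f(x,y)=\Phi(y)-\Phi(x)-\tfrac12\langle(P-Q)(y-x),y-x\rangle .$$
So $\Phi$ is a potential, and (A2) and (A3) hold. If $\Phi$ is strongly convex, its minimizer over $C$ solves (1) and satisfies (7). Theorem 3.1 then applies. This covers Example 1 of Hai et al. (2024).

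**Example 2** In the notation of Example 3 of Hai et al. (2024), their reformulated electricity market bifunction is
$$f_1(x,y)=\langle(A+2B)x+a,y-x\rangle+c(y)-c(x).$$
The matrix $A+2B=2\mathbf 1\mathbf 1^{T}+B$ is symmetric positive semidefinite. Each unit cost is the maximum of two strongly convex quadratics, so $c$ is strongly convex. By Example 1, their choice $\rho=0.5$ gives $R$-linear convergence from every starting pair and every initial stepsize, provided that $\mu<2/5$.

Theorem 3.2 shows that the constant $2/5$ cannot be increased over all problems with a potential. We do not claim that it is optimal for the subclass in Example 1. Theorem 4.1 shows that for gradient fields with only an ordinal potential, no value of $\mu$ makes $\rho=0.5$ safe.

## References

Afriat SN (1967) The construction of utility functions from expenditure data. Int Econ Rev 8:67–77

Alvarez F (2000) On the minimizing property of a second order dissipative system in Hilbert spaces. SIAM J Control Optim 38:1102–1119

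Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Alves MM, Marcavillaca RT (2020) On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. Set-Valued Var Anal 28:301–325. arXiv:1812.02138

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci 2:183–202

Chiappori PA, Rochet JC (1987) Revealed preferences and differentiable demand. Econometrica 55:687–691

Daniilidis A, David G, Durand-Cartagena E, Lemenant A (2015) Rectifiability of self-contracted curves in the Euclidean space and applications. J Geom Anal 25:1211–1239

Fotopoulos K, Helcig M, Deck K, Alsbach J (2026) Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104

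Goujaud B, Taylor A, Dieuleveut A (2023) Provable non-accelerations of the heavy-ball method. arXiv:2307.11291

Hai LTT, Thong DV, Vuong PT (2024) An inertial extragradient method for solving strongly pseudomonotone equilibrium problems in Hilbert spaces. Comput Appl Math 43

Izuchukwu C, Ogwo GN, Zinsou B (2023) A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem. arXiv:2310.20368

Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim 26:57–95

Vinh NT, Muu LD (2019) Inertial extragradient algorithms for solving equilibrium problems. Acta Math Vietnam 44:639–663
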